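\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[T1]{fontenc}

\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linear Convergence of the SWAP Algorithm.\\ A Short Proof and an Application to Pairwise Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SWAP method of Allende, Frandi, \~Nanculef and Sartori is a Frank-Wolfe (FW) algorithm for maximizing a concave function on the simplex. Their main theorem says that, under Robinson's second order condition, every sufficiently late step which is not clipped reduces the error by a fixed factor.

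In this paper, we prove this theorem by examining one directional derivative. The proof needs no perturbation theory, growth theorem or condition number of a polytope, and no prior knowledge that the iterates converge. The hypotheses are unchanged, and the conclusion holds from the first iteration.

A second short argument covers the clipped steps: from an iterate with $s$ non-zero weights, the error falls by a fixed factor within $s$ iterations. It applies also to the pairwise FW method on a polytope with $m$ vertices, where it reduces the factor $3\,m!+1$ in the known iteration bound to $m$.
\end{abstract}

\section{Introduction}

We consider the SWAP method of Allende \textit{et al}.\ \cite{swap} for the problem
\begin{equation}\label{eq:problem}
\maximize_{\balpha} \; g(\balpha) \quad \mbox{subject to} \quad \balpha \in S := \Big\{\balpha \in \mathbb{R}^m : \sum\nolimits_i \alpha_i = 1,\ \alpha_i \geq 0\Big\},
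\end{equation}
where $g$ is concave and $m\geq 2$. The dual of the $L_2$-loss Support Vector Machine (SVM) is the motivating example.

\paragraph{FW Methods and Focus of this Paper}
The FW method \cite{fw} moves towards the vertex with the largest partial derivative. Its rate is in general sub-linear, but becomes linear under suitable hypotheses once weight can also be withdrawn from bad vertices \cite{gm,ast}. SWAP does this by transferring weight from the worst active vertex to the best vertex. Our subject is its linear convergence theorem \cite[Proposition 2]{swap}.

\paragraph{Contributions}
Lemma \ref{lem:slope} and Proposition \ref{prop:main} give a self-contained proof of that theorem, without its restriction to large iteration numbers. The slope of $g$ towards the solution splits into a first order term and a second order term. Both are non-negative, and Robinson's condition says that they cannot vanish together. This bounds the slope on the whole simplex at once, and the theorem follows.

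The remaining results are not needed for this proof. Proposition \ref{prop:blocks} extends the rate to the whole sequence of iterates, replacing a step count in \cite{swap} which has a gap. Propositions \ref{prop:stop} and \ref{prop:pfw} are its consequences.

\paragraph{Organization}
Section 2 reviews the existing proofs and Section 3 recalls the algorithm. Section 4 contains the analysis. Section 5 treats the pairwise FW method, and Section 6 concludes.

\paragraph{Notation}
We write $\balpha^\ast$ for a solution of (\ref{eq:problem}), $\be_i$ for the vertices of $S$, and $\cI(\balpha)=\{i:\alpha_i>0\}$ for the active indices. The \emph{error} and the \emph{pairwise gap} at $\balpha\in S$ are
\[
h(\balpha)=g(\balpha^\ast)-g(\balpha), \qquad
\gamma(\balpha)=\max_i \nabla g(\balpha)_i-\min_{j\in\cI(\balpha)}\nabla g(\balpha)_j .
\]
At an iterate $\balpha_k$ these are abbreviated $\cI_k$, $h_k$ and $\gamma_k$.

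\section{Frank-Wolfe Methods and Linear Rates}

\subsection{Bounding the Error}

The proof in \cite{swap} follows Ahipasaoglu, Sun and Todd \cite{ast}. It first shows that the method converges. It then exhibits a late iterate as the exact solution of a perturbed problem, and invokes Robinson's stability theorem \cite{robinson} to bound its distance from $\balpha^\ast$.

Later analyses start instead from a global growth property, such as strong concavity or quadratic growth of $h$. They combine it with a geometric lemma, based on the pyramidal width of Lacoste-Julien and Jaggi \cite{lj}, the facial distance of Pe\~na and Rodr\'iguez \cite{pr}, or the mass transfer argument of Garber and Hazan \cite{gh} and Garber and Meshi \cite{gmeshi}; see \cite[Lemma 3]{garber} for a recent form. The shortest route we know from this literature to the theorem of \cite{swap} therefore has four stages. One derives local quadratic growth from the second order condition, by the classical compactness argument on sequences of directions \cite[Theorem 12.6]{nw}. One extends it to all of $S$. One then applies a geometric lemma, and finally the standard estimate for a line-search.

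Lemma \ref{lem:slope} merges the first three stages into one chain of inequalities. Its bound $h\leq t\gamma$ is the simplex case of the mass transfer argument, and its use of compactness descends from the classical one. The saving comes from working with the slope instead of the value of $g$. An exact formula for the slope then replaces the local expansion, so there are no remainders, limiting sequences or neighborhoods to handle. The fourth stage is unchanged.

\subsection{Clipped Steps}

A step clipped at the boundary of $S$ may gain arbitrarily little. Proposition 3 of \cite{swap} asserts that at most half of the steps, up to a constant, are of this kind. Its proof assumes that a clipped step never activates a vertex. However, such a step can move the entire weight of one vertex to an inactive one.

Lacoste-Julien and Jaggi \cite{lj} noted that the analysis in \cite{swap} is incomplete. For the pairwise FW method, they guarantee that a fraction $1/(3\,m!+1)$ of the steps contract the error, and this factor is still in use \cite{auto}. Other authors avoid it by changing the algorithm \cite{gmeshi,ttp,rz}; in particular, Rinaldi and Zeffiro \cite{rz} freeze the gradient along a chain of short steps. The idea that clipped steps exhaust the available indices while the gradient is nearly constant also appears in asymptotic convergence proofs for SVM decomposition methods \cite{lin,kg}. Proposition \ref{prop:blocks} is a quantitative form of this idea. We are not aware of an earlier statement of its bound.

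\section{The SWAP Method}

We recall Algorithm 4 of \cite{swap}. It starts from any $\balpha_0\in S$. At iteration $k$ it selects, with ties broken arbitrarily,
\[
i_k\in\argmax_i \nabla g(\balpha_k)_i , \qquad j_k\in\argmin_{j\in\cI_k}\nabla g(\balpha_k)_j .
\]
Put $\bd_k=\be_{i_k}-\be_{j_k}$ and $\varphi_k(\lambda)=g(\balpha_k+\lambda\bd_k)-g(\balpha_k)$, so that $\varphi_k'(0)=\gamma_k$. Two line-searches give
\[
\delta_{\rm swap}=\max_{\lambda\in[0,1]}\varphi_k(\lambda), \qquad
\delta_{\rm fw}=\max_{\lambda\in[0,1]} g\big(\balpha_k+\lambda(\be_{i_k}-\balpha_k)\big)-g(\balpha_k),
\]
with maximizers $\lambda_{\rm swap}$ and $\lambda_{\rm fw}$. The update is as follows.
\begin{enumerate}
\item If $\delta_{\rm fw}>\delta_{\rm swap}$, then $\balpha_{k+1}=\balpha_k+\lambda_{\rm fw}(\be_{i_k}-\balpha_k)$. This is a \emph{FW step}.
\item Otherwise $\balpha_{k+1}=\balpha_k+\lambda_k\bd_k$, where $\lambda_k=\min(\lambda_{\rm swap},\alpha_{k,j_k})$.\footnote{The pseudocode in \cite{swap} prints $\max$ here; feasibility requires $\min$.} This is a \emph{SWAP-add step} if $\lambda_k=\lambda_{\rm swap}$, and a \emph{SWAP-drop step} if $\lambda_k=\alpha_{k,j_k}$.
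\end{enumerate}
Thus a FW or SWAP-add step increases $g$ by at least $\delta_{\rm swap}$.

The first line-search may leave $S$. As is implicit in \cite{swap}, we therefore take $g$ to be defined and concave on an open convex set containing the compact set $\hat S=S+S-S$, for instance on $\mathbb{R}^m$.

\section{Convergence Analysis of the SWAP Method}

Our hypotheses are those of \cite{swap}.
\begin{itemize}
\item[B1.] The function $g$ is of class $C^2$.
\item[B2.] Some solution $\balpha^\ast$ satisfies $\bu^T\nabla^2 g(\balpha^\ast)\bu<0$ for all non-zero $\bu\in \mathcal{T}$ with $\nabla g(\balpha^\ast)^T\bu=0$, where
\[
\mathcal{T}=\Big\{\bu : \sum\nolimits_i u_i=0,\ u_i\geq0 \mbox{ whenever } \alpha^\ast_i=0\Big\}
\]
is the cone of feasible directions at $\balpha^\ast$.
\end{itemize}

\begin{remark}
B2 is Robinson's condition as described in \cite[Remark 1]{swap}: the Hessian of the Lagrangian, which here is the Hessian of $g$, is negative definite on the critical cone. Any version requiring definiteness on a larger set implies B2. Neither strict complementarity nor strong concavity is assumed.
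\end{remark}

Let $L>0$ bound the spectral norm of $\nabla^2 g$ on $\hat S$. Since $\|\bd_k\|_2^2\leq2$, Taylor's formula gives the standard estimate
\begin{equation}\label{eq:ascent}
\varphi_k(\lambda)\;\geq\;\lambda\gamma_k-L\lambda^2\;\geq\;\frac{\lambda\gamma_k}{2}
\qquad\mbox{for } 0\leq\lambda\leq\tau_k:=\min\Big(1,\frac{\gamma_k}{2L}\Big).
\end{equation}

\subsection{Analysis of the Rate of Convergence}

\begin{lemma}\label{lem:slope}
Under B1 and B2, there is $\mu>0$ such that $h\leq\min(\gamma,\gamma^2/\mu)$ on $S$.
\end{lemma}

\begin{proof}
Let $U=\{\bu\in \mathcal{T}:\|\bu\|_1=2\}$. For $(\balpha,\bu)\in S\times U$ define
\[
p=-\nabla g(\balpha^\ast)^T\bu, \qquad
q=-\int_0^1\bu^T\nabla^2 g\big(\balpha^\ast+\theta(\balpha-\balpha^\ast)\big)\bu\;d\theta .
\]
Optimality gives $p\geq0$, and concavity gives $q\geq0$. If $p=0$, the integrand is negative at $\theta=0$ by B2, so $q>0$. Hence the continuous function $p+q$ has a minimum $\mu>0$ on the compact set $S\times U$.

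The claim is trivial at $\balpha^\ast$. For any other $\balpha\in S$, write $\balpha-\balpha^\ast=t\bu$ with $\bu\in U$ and $0<t\leq1$. The positive and negative parts $\bu^+,\bu^-$ of $\bu$ each sum to one, and $\bu^+$ is supported on $\cI(\balpha)$. Therefore
\[
\gamma(\balpha)\;\geq\;\nabla g(\balpha)^T(\bu^--\bu^+)\;=\;-\nabla g(\balpha)^T\bu\;=\;p+tq\;\geq\;t\mu ,
\]
where the last equality is the fundamental theorem of calculus. Thus $t\leq\min(1,\gamma(\balpha)/\mu)$, while concavity gives $h(\balpha)\leq-t\,\nabla g(\balpha)^T\bu\leq t\,\gamma(\balpha)$.
\end{proof}

The main theorem of \cite{swap} follows, for every $k$.

\begin{proposition}\label{prop:main}
Assume B1 and B2, and let $M=\max(2,4L/\mu)$. If iteration $k\geq0$ is a FW or SWAP-add step, then
\[
g(\balpha^\ast)-g(\balpha_{k+1})\leq\Big(1-\frac1M\Big)\big(g(\balpha^\ast)-g(\balpha_k)\big).
\]
\end{proposition}

\begin{proof}
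The step gains at least $\delta_{\rm swap}\geq\varphi_k(\tau_k)$. By (\ref{eq:ascent}) and Lemma \ref{lem:slope},
\begin{equation}\label{eq:gain}
\varphi_k(\tau_k)\;\geq\;\min\Big(\frac{\gamma_k}{2},\frac{\gamma_k^2}{4L}\Big)\;\geq\;\frac{h_k}{M},
\end{equation}
which proves the claim.
\end{proof}

\begin{remark}
If $\nabla^2g\preceq-\kappa I$ on $S$ with $\kappa>0$, as in the SVM problem, then $q\geq\kappa\|\bu\|_2^2\geq4\kappa/m$. Hence $M\leq\max(2,mL/\kappa)$. The constant in \cite{swap} is $4NmL$, with an unspecified $N$ coming from Robinson's theorem.
\end{remark}

\subsection{Global Convergence}

We now include the SWAP-drop steps. A long run of them must select as the worst vertex one which was earlier the best. This requires the gradient to change, hence weight to be moved, and moving weight increases $g$.

\begin{proposition}\label{prop:blocks}
Assume B1 and B2. For every $k\geq0$, with $s=|\cI_k|$,
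\begin{equation}\label{eq:blocks}
h_{k+s}\leq\Big(1-\frac1{M+1}\Big)h_k .
\end{equation}
Consequently, $h_k\leq\big(1-\frac1{M+1}\big)^{\lfloor k/m\rfloor}h_0$ for all $k$.
\end{proposition}

\begin{proof}
Call iteration $r$ \emph{short} if it is a SWAP-drop step with $\lambda_r<\tau_r$. A short iteration has $\gamma_r>0$, sets the weight of $j_r$ to zero, and gains at least $\lambda_r\gamma_r/2$ by (\ref{eq:ascent}). Every other iteration gains at least $\varphi_r(\tau_r)$, hence at least $h_r/M$ by (\ref{eq:gain}). For a SWAP-drop step with $\lambda_r\geq\tau_r$, this holds because the concave function $\varphi_r$ is non-decreasing on $[0,\lambda_{\rm swap}]$. So $h_r$ never increases, and it suffices to prove (\ref{eq:blocks}) when iterations $k,\dots,k+s-1$ are all short.

In that case $j_b=i_a$ for some $k\leq a<b\leq k+s$. Otherwise, none of $j_k,\dots,j_{k+s}$ receives weight between time $k$ and its selection. Each is active when selected, so it lies in $\cI_k$ and differs from the earlier ones, which were emptied. This gives $s+1$ distinct elements of $\cI_k$, a contradiction.

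Since $j_b=i_a$ is a largest coordinate of $\nabla g(\balpha_a)$, we have $\nabla g(\balpha_a)^T\bd_b\leq0$. Therefore
\begin{equation}\label{eq:return}
\gamma_b\;\leq\;\big(\nabla g(\balpha_b)-\nabla g(\balpha_a)\big)^T\bd_b\;\leq\;2L\sum_{r=a}^{b-1}\lambda_r .
\end{equation}
Lemma \ref{lem:slope} gives $\gamma_r\geq\sqrt{\mu h_r}\geq\sqrt{\mu h_b}$ for all $r\leq b$. Hence
\[
h_a-h_b\;\geq\;\frac12\sum_{r=a}^{b-1}\lambda_r\gamma_r\;\geq\;\frac{\sqrt{\mu h_b}\;\gamma_b}{4L}\;\geq\;\frac{\mu h_b}{4L}\;\geq\;\frac{h_b}{M},
\]
and so $h_{k+s}\leq h_b\leq\frac{M}{M+1}h_a\leq\frac{M}{M+1}h_k$.
\end{proof}

\subsection{Iteration Complexity Bounds}

In \cite{swap}, the method is stopped once the primal-dual gap
\[
\Delta^d(\balpha_k)=\nabla g(\balpha_k)^T(\be_{i_k}-\balpha_k)
\]
is at most a tolerance $\varepsilon$.

\begin{proposition}\label{prop:stop}
Assume B1 and B2, and let $0<\varepsilon\leq2L$. The method stops after at most
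\[
K=m\,\Big\lceil (M+1)\ln\max\big(1,\,4Lh_0/\varepsilon^2\big)\Big\rceil
\]
iterations.
\end{proposition}

\begin{proof}
Proposition \ref{prop:blocks} gives $h_K\leq\varepsilon^2/(4L)$. Taylor's formula along $\be_{i_K}-\balpha_K$, whose squared norm is at most $2$, gives $h_K\geq\lambda\Delta^d(\balpha_K)-L\lambda^2$ for $\lambda\in[0,1]$. Taking $\lambda=\varepsilon/(2L)$ yields $\Delta^d(\balpha_K)\leq\varepsilon$.
\end{proof}

This is a logarithmic bound of the kind stated in \cite[Proposition 5]{swap}. Its constant is larger, by a factor of order $m$, than the step count asserted there would give. We do not prove that count, nor the dimension-free $\cO(1/\varepsilon)$ bound deduced from it \cite[Proposition 4]{swap}. The latter cannot hold for arbitrary starting points, as the next example shows.

\begin{remark}
Let $m\geq3$ and $g(\balpha)=\alpha_1-(\alpha_3+\dots+\alpha_m)$. Then B2 holds at $\be_1$, since the critical cone is $\{0\}$. Start from
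\[
\balpha_0=\big(0,\ 1-(m-2)\eta,\ \eta,\dots,\eta\big), \qquad 0<(m-2)\eta<\tfrac12 .
\]
In each of the first $m-2=|\cI_0|-1$ iterations, $\delta_{\rm swap}=2>\delta_{\rm fw}$, and the method takes a SWAP-drop step which gains $2\eta$. Meanwhile $\Delta^d=h>1/2$. Thus the number of iterations for $\varepsilon=1/2$ grows with $m$, although the Hessian is zero. Letting $\eta\to0$ also shows that $s$ in (\ref{eq:blocks}) cannot be replaced by $s-1$, for any constant independent of the starting point.
\end{remark}

\section{Relation to the Pairwise FW and MDM Algorithms}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be $\kappa$-strongly convex with $\beta$-Lipschitz gradient. Let $P$ be the convex hull of the $m$ columns of a matrix $A$, with diameter $D>0$. Minimizing $f$ on $P$ is problem (\ref{eq:problem}) with $g(\balpha)=-f(A\balpha)$. The pairwise FW method \cite[Algorithm 2]{lj} always moves along $\bd_k$, with a step $\lambda_k$ maximizing $\varphi_k$ on $[0,\alpha_{k,j_k}]$. For $f=\frac12\|\cdot\|_2^2$ it is the Mitchell-Demyanov-Malozemov (MDM) algorithm \cite{mdm}.

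Here B2 may fail, since the optimal weights need not be unique. In this section only, we use a result of Lacoste-Julien and Jaggi \cite[Eqn.\ (5) and Theorem 3]{lj}: if $w>0$ is the pyramidal width of the columns of $A$, then
\begin{equation}\label{eq:lj}
\gamma(\balpha)^2\geq2\kappa w^2\,h(\balpha)\qquad\mbox{for all }\balpha\in S .
\end{equation}

\begin{proposition}\label{prop:pfw}
The pairwise FW method satisfies the conclusions of Proposition \ref{prop:blocks} with $M=\max\big(2,\,\beta D^2/(\kappa w^2)\big)$.
\end{proposition}

\begin{proof}
Set $L=\beta D^2/2$ and $\mu=2\kappa w^2$. Since $\|A\bd_r\|_2\leq D$ for all $r$, we have $\varphi_r'(\lambda)\geq\gamma_r-2L\lambda$, and both (\ref{eq:ascent}) and the second inequality of (\ref{eq:return}) remain valid. Concavity gives $h\leq\Delta^d\leq\gamma$. Together with (\ref{eq:lj}), this is the conclusion of Lemma \ref{lem:slope}.

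If $\alpha_{r,j_r}\geq\tau_r$, iteration $r$ gains at least $\varphi_r(\tau_r)$. Otherwise $\varphi_r'>0$ on $[0,\alpha_{r,j_r}]$, so $\lambda_r=\alpha_{r,j_r}$ and the iteration is short. These are the only facts used in the proof of Proposition \ref{prop:blocks}.
\end{proof}

The unmodified method therefore reaches error $\varepsilon<h_0$ within $m\lceil(M+1)\ln(h_0/\varepsilon)\rceil$ iterations. The factor $m$ takes the place of $3\,m!+1$ in \cite[Theorem 1]{lj}.

\section{Conclusions}

The linear convergence theorem for SWAP follows from one formula for the slope of $g$ towards the solution and the usual line-search estimate. It holds under the original hypotheses, from any starting point and from the first iteration. A pigeonhole argument extends the rate to the whole sequence, both for SWAP and for the pairwise FW method. The number of iterations needed for one contraction is at most the size of the active set, and for SWAP this cannot be lowered in general. We leave open whether a dimension-free $\cO(1/\varepsilon)$ bound holds when SWAP starts from a vertex.

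\end{document}
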